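# Time-average control of martingale problems: linear programming without an algebra of test functions

Claude

*Autonomous unpublished manuscript*

We consider controlled martingale problems on Polish spaces whose test functions form any linear space of bounded continuous functions that contains the constants and separates points. The stationary distributions are characterized by linear inequalities. Suppose that the generator has continuous values of smaller order than a cost with compact level sets. The resulting linear program then gives the optimal long-run average cost, and a stationary relaxed feedback solution attains this cost when it is finite. Stockbridge's smaller program, which has only equality constraints, remains exact under an inequality of Kato type. For a compact state space, a dense domain and a generator with bounded continuous values, this inequality is also necessary if his program is to be exact in all models obtained by adding random replacements.

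*Key words and phrases.* Average cost, martingale problems, linear programming, stationary distributions, Kato's inequality.

## 1. Introduction

This paper takes up the linear programming formulation of long-run average control due to Stockbridge (1990b). For a controlled generator $A$ with domain $\mathscr D$ and a running cost $c$, his program is

$$\text{minimize }\int c\,d\mu\quad\text{over probability measures with }\int Af\,d\mu=0\quad\forall f\in\mathscr D. \tag{1.1}$$

For finite chains the method goes back to Manne (1960). In continuous time it rests on the theorem of Echeverría (1982) and Stockbridge (1990a) that each feasible $\mu$ is the marginal of a stationary solution. Bhatt and Karandikar (1993) extended Echeverría's theorem to Polish spaces. Bhatt and Borkar (1996) and Kurtz and Stockbridge (1998) obtained feedback controls, and Kurtz and Stockbridge (2001, 2017) added singular controls. All of these results require $\mathscr D$ to be an algebra and $A$ to satisfy some form of the positive maximum principle. We assume neither.

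The algebra hypothesis is a real restriction. For Brownian motion on the Sierpiński gasket, the domain contains no algebra other than the constants [Ben-Bassat, Strichartz and Teplyaev (1999)]. The hypothesis also cannot simply be omitted: in Example 3.4 all of Stockbridge's other conditions hold, yet (1.1) has the wrong value.

Section 2 describes the model. Section 3 characterizes the stationary distributions by linear inequalities and, under compactness assumptions, derives an exact linear program and its dual. Section 4 shows that a Kato inequality, involving one test function at a time, makes the additional constraints redundant. It also proves a converse for compact state spaces, dense domains and bounded continuous $Af$. Section 5 verifies the inequality under the classical hypotheses, and for controlled time changes of commuting Feller semigroups. We do not treat singular controls, and we do not claim that the optimal state process is Markov.

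Several ingredients are borrowed. The convexity inequality that defines our constraints appears as an intermediate step in the proof of Echeverría's theorem in Ethier and Kurtz (1986, Theorem 4.9.17). Our construction of a stationary process follows that proof, and its one-step kernel is of the kind studied by Strassen (1965). The occupation measure argument is Stockbridge's, and the duality argument is standard [cf. Fleming and Vermes (1989)]. The inequality of Kato (1972) was used in weak form by Arendt (1984) to characterize generators of positive semigroups. The contributions here are the exact program for general operators, the reduction of its constraints to a scalar condition on $A$, and the necessity of that condition.

## 2. Formulation of the model

Let $E$ and $U$ be complete separable metric spaces, and put $Z=E\times U$. Measures are finite, nonnegative and Borel. We write $\mu(h)=\int h\,d\mu$ and denote the state marginal of $\mu$ by $\mu_E$. Functions on $E$ are also regarded as functions on $Z$, and $\|\cdot\|$ is the supremum norm.

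*Dynamics.* The following conditions hold throughout.

(i) $\mathscr D$ is a linear space of bounded continuous functions on $E$ that contains the constants and separates points.

(ii) $A$ is a linear map from $\mathscr D$ to the real Borel functions on $Z$, and $A1=0$.

**2.1 DEFINITION.** An $E\times\mathscr P(U)$-valued process $(X,\Lambda)$ is a *relaxed solution* if it is progressive for some filtration and, for every $f\in\mathscr D$,

$$f(X(t))-\int_0^t\int_U Af(X(s),u)\,\Lambda_s(du)\,ds$$

is a martingale for that filtration. We require the corresponding integral of $|Af|$ to have finite expectation. The *marginal* of a stationary solution is the measure $\mathbb E[\delta_{X(0)}\otimes\Lambda_0]$ on $Z$.

*Decision criterion.* For a Borel function $c:Z\to[0,\infty]$, put

$$C(X,\Lambda)=\limsup_{t\to\infty}\frac1t\,\mathbb E\int_0^t\int_Uc(X(s),u)\,\Lambda_s(du)\,ds.$$

Let $\alpha$ be the infimum of $C$ over all relaxed solutions, with any initial law. We set $\inf\varnothing=\infty$.

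*Compactness assumptions.* The next two conditions are used only where stated.

(iii) The set $\{c\le r\}$ is compact for each $r<\infty$.

(iv) Each $Af$ is continuous, and for each $\delta>0$ there is a constant $K=K(f,\delta)$ with $|Af|\le K+\delta c$.

Stockbridge's model with compact state space satisfies (i)–(iv) once a constant is added to the cost.

*Constraints.* Let $\mathscr W$ be the set of functions

$$w(x,u)=\nabla\phi(F(x))\cdot AF(x,u). \tag{2.1}$$

Here $n\ge1$, $F=(f_1,\dots,f_n)\in\mathscr D^n$, $AF=(Af_1,\dots,Af_n)$, and $\phi:\mathbb R^n\to\mathbb R$ is convex and $C^1$ with bounded gradient. Concatenating the vectors $F$ shows that $\mathscr W$ is a convex cone.

Among the $\mu\in\mathscr P(Z)$ for which every $Af$ is integrable, define

$$\Gamma=\{\mu:\mu(Af)=0\ \ \forall f\in\mathscr D\},\qquad \Gamma^*=\{\mu:\mu(w)\le0\ \ \forall w\in\mathscr W\}.$$

The choices $\phi(y)=\pm y$ show that $\Gamma^*\subset\Gamma$.

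## 3. Linear programming formulation

We first identify the stationary distributions. The control problem is then solved by comparing each solution with a stationary one.

**3.1 THEOREM.** *Assume* (i) *and* (ii). *For a probability measure $\mu(dx,du)=\mu_E(dx)v(x,du)$, the following are equivalent.*

(a) *$\mu\in\Gamma^*$.*

(b) *$\mu$ is the marginal of a stationary relaxed solution.*

(c) *There is a stationary process $X$ with one-dimensional law $\mu_E$ such that $(X,v(X,\cdot))$ is a relaxed solution.*

The necessity of the constraints comes from the following lemma.

**3.2 LEMMA.** *If $(X,\Lambda)$ is a relaxed solution and $w$ is given by* (2.1), *then*

$$\mathbb E\int_0^t\int_Uw(X(s),u)\,\Lambda_s(du)\,ds\le\mathbb E\big[\phi(F(X(t)))-\phi(F(X(0)))\big].$$

PROOF. Put $Y(s)=F(X(s))$ and $b(s)=\int AF(X(s),u)\Lambda_s(du)$. Let $t_j=jt/k$, and write $[s]_k=t_j$ for $t_j\le s<t_{j+1}$. By convexity and the martingale property,

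$$\begin{aligned}\mathbb E[\phi(Y(t))-\phi(Y(0))]&\ge\sum_{j<k}\mathbb E\big[\nabla\phi(Y(t_j))\cdot(Y(t_{j+1})-Y(t_j))\big]\\&=\mathbb E\int_0^t\nabla\phi(Y([s]_k))\cdot b(s)\,ds.\end{aligned}$$

By Theorem A.3, $Y([s]_k)\to Y(s)$ in probability for all but countably many $s$. Since $\nabla\phi$ is bounded and continuous, dominated convergence completes the proof. □

PROOF OF THEOREM 3.1. Clearly (c) implies (b). Under (b), Lemma 3.2 gives $t\mu(w)\le0$, which is (a). It remains to prove that (a) implies (c).

Write $m=\mu_E$ and $\bar Af(x)=\int Af(x,u)v(x,du)$, so that $\bar Af\in L^1(m)$. Choose $f_1,f_2,\ldots\in\mathscr D$ that separate points and for which the pairs $(f_j,\bar Af_j)$ are dense in the graph of $\bar A$ in $L^1(m)^2$. This is possible because $E\times E$ is second countable and $L^1(m)$ is separable.

*Step 1: an inequality for maxima.* Let $G=(g_1,\dots,g_N)\in\mathscr D^N$ and $\varepsilon>0$. For $\phi$ as in (2.1), convexity and (a) give

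$$m\big(\phi(G-\varepsilon\bar AG)\big)\ge m(\phi(G))-\varepsilon\,\mu(\nabla\phi(G)\cdot AG)\ge m(\phi(G)).$$

The functions $\phi(y)=\beta^{-1}\log\sum_ie^{\beta y_i}$ converge uniformly to $\max_iy_i$ as $\beta\to\infty$. This yields the first inequality below, and Jensen's inequality yields the second:

$$m\big(\max_ig_i\big)\le m\big(\max_i(g_i-\varepsilon\bar Ag_i)\big)\le\mu\big(\max_i(g_i-\varepsilon Ag_i)\big). \tag{3.1}$$

*Step 2: a transition kernel.* Fix $n$. Partition $E$ into Borel sets $B_1,\dots,B_N$, on each of which $f_1,\dots,f_n$ oscillate by at most $n^{-2}$. On a subspace of $L^1(m)^N$, consider the linear functional

$$(g_i-n^{-1}\bar Ag_i)_{i\le N}\longmapsto\sum_i\int_{B_i}g_i\,dm.$$

By (3.1) it is dominated by the continuous sublinear functional $(h_i)\mapsto m(\max_ih_i)$. Applying this bound to $\pm G$ also shows that it is well defined.

The Hahn–Banach theorem gives a dominated extension, represented by $\rho_1,\dots,\rho_N\in L^\infty(m)$. Domination forces $\rho_i\ge0$ and $\sum_i\rho_i=1$. By construction,

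$$m\big(\rho_i(f-n^{-1}\bar Af)\big)=\int_{B_i}f\,dm\qquad\forall f\in\mathscr D.$$

In particular, $m(\rho_i)=m(B_i)$. For $x\in B_i$, define

$$Q_n(x,dy)=\frac{\rho_i(y)\,m(dy)}{m(B_i)},$$

using $m(dy)$ instead if $m(B_i)=0$. Then $mQ_n=m$, and for $j\le n$,

$$|Q_n(f_j-n^{-1}\bar Af_j)-f_j|\le n^{-2}\qquad m\text{-a.e.} \tag{3.2}$$

*Step 3: approximate solutions.* Let $X_n$ be the stationary jump process with initial law $m$ and generator $n(Q_n-I)$. Take $f=f_j$ with $j\le n$. By (3.2), this generator sends $f-n^{-1}\bar Af$ to a function within $n^{-1}$ of $\bar Af$, $m$-a.e. Hence, if $s<t$ and $H$ is a functional of $X_n$ up to time $s$ with $|H|\le1$,

$$\left|\mathbb E\Big[H\Big(f(X_n(t))-f(X_n(s))-\int_s^t\bar Af(X_n(r))\,dr\Big)\Big]\right|\le\frac{2m(|\bar Af|)+t-s}{n}. \tag{3.3}$$

Stationarity gives

$$\mathbb E\big(f(X_n(t))-f(X_n(0))\big)^2=-2\,\mathbb E\big[f(X_n(0))\big(f(X_n(t))-f(X_n(0))\big)\big].$$

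By (3.3), the upper limit of this quantity in $n$ is at most $2t\|f\|\,m(|\bar Af|)$. Thus

$$\lim_{t\downarrow0}\limsup_{n\to\infty}\mathbb E|h(X_n(t))-h(X_n(0))|=0 \tag{3.4}$$

for $h=f_j$, and consequently for every polynomial in the $f_j$. All one-dimensional laws equal $m$, so the set of $h$ satisfying (3.4) is closed in $L^1(m)$. By Theorem A.2, it is all of $L^1(m)$.

*Step 4: passage to the limit.* The finite-dimensional laws of $X_n$ are tight because their marginals are fixed. Choose a subsequence along which they converge at rational times. By (3.4) they then converge at all times. The limits define a stationary process $X$ with one-dimensional law $m$.

Again by (3.4), $X$ is continuous in probability, uniformly in time. It therefore has a progressive modification, obtained as the limit of $X(2^{-k}\lfloor2^kt\rfloor)$ along a sufficiently sparse sequence of $k$.

In (3.3), take $H=\prod_ih_i(X_n(t_i))$ with $t_i\le s$ and with continuous $h_i$ bounded by 1. For each $r$, the expectation $\mathbb E[H\bar Af(X_n(r))]$ converges to its counterpart for $X$. To see this, approximate $\bar Af$ in $L^1(m)$ by bounded continuous functions. Dominated convergence in $r$ now shows that

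$$f(X(t))-\int_0^t\bar Af(X(r))\,dr$$

is a martingale for each $f=f_j$. Density in the graph and stationarity extend this to all $f\in\mathscr D$. This proves (c). □

The program that replaces (1.1) is therefore

$$\text{minimize }\mu(c)\quad\text{subject to }\mu\in\Gamma^*. \tag{3.5}$$

Its objective and all its constraints are linear in $\mu$.

**3.3 THEOREM.** *Under* (i)–(iv),

$$\alpha=\inf_{\mu\in\Gamma^*}\mu(c)=\sup_{w\in\mathscr W}\ \inf_{z\in Z}\,\big(c(z)+w(z)\big).$$

*If $\alpha<\infty$, then* (3.5) *has a minimizer. For every minimizer, the stationary feedback solution of Theorem* 3.1(c) *is optimal.*

PROOF. For $r<\infty$, the set $P_r=\{\mu\in\mathscr P(Z):\mu(c)\le r\}$ is weakly compact by (iii). By (iv), each $w\in\mathscr W$ is continuous and uniformly integrable over $P_r$. Hence $\mu\mapsto\mu(w)$ is continuous on $P_r$.

Let $(X,\Lambda)$ have finite cost, and put

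$$\mu_t=\frac1t\,\mathbb E\int_0^t\delta_{X(s)}\otimes\Lambda_s\,ds.$$

For large $t$ these measures lie in a fixed $P_r$. Lemma 3.2 gives $\mu_t(w)\le2\|\phi(F)\|/t$. Any limit point $\mu$ as $t\to\infty$ therefore belongs to $\Gamma^*$, and lower semicontinuity gives $\mu(c)\le C(X,\Lambda)$.

Conversely, Theorem 3.1 provides a solution of cost $\mu(c)$ for each $\mu\in\Gamma^*$. This proves the first equality. A finite infimum is attained because each $\Gamma^*\cap P_r$ is compact.

For the second equality, note that $\mu(c)\ge\mu(c+w)\ge\inf(c+w)$ whenever $\mu\in\Gamma^*$. For the reverse bound we may assume $c\not\equiv\infty$. Fix $a<\alpha$, and consider the sets

$$\{\mu\in\mathscr P(Z):\mu(c+w)\le a\},\qquad w\in\mathscr W.$$

They are compact by (iii) and (iv). Since $\mathscr W$ is a cone, a measure in all of them would belong to $\Gamma^*\cap P_a$, which is empty. Thus finitely many of them, indexed by $w_1,\dots,w_k$, have empty intersection.

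Separate the convex set $\{(\mu(c+w_i))_{i\le k}:\mu(c)<\infty\}$ from $(-\infty,a]^k$. This gives a convex combination $w$ of the $w_i$ such that $\mu(c+w)\ge a$ whenever $\mu(c)<\infty$. Taking point masses gives $c+w\ge a$. □

The next two examples are uncontrolled. The first shows that (1.1) can fail under all of Stockbridge's hypotheses except the algebra condition.

**3.4 EXAMPLE.** Let $E=\mathbb R/\mathbb Z$, $Af=f'$ and

$$\mathscr D=\{f\in C^1(E):f'(0)+f'(1/2)=0\}.$$

This domain is dense in $C(E)$, and the positive maximum principle holds.

If $\mu\in\Gamma$, the functional $f\mapsto\mu(f')$ on $C^1(E)$ is a multiple of $f'(0)+f'(1/2)$. Hence $\mu$ is $t(\delta_0+\delta_{1/2})$ plus a multiple of Lebesgue measure, with $t\ge0$. For $f=\sin2\pi x+\cos2\pi x\in\mathscr D$,

$$\mu(\phi'(f)f')=2\pi t\,\big(\phi'(1)-\phi'(-1)\big).$$

It follows that $\Gamma^*$ consists of Lebesgue measure alone. For $c(x)=\sin^22\pi x$ we obtain $\alpha=1/2$, whereas (1.1) has value $0$.

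The second example shows that in general no system of linear equations describes $\Gamma^*$. It also shows that the number of functions in (2.1) cannot be bounded independently of the model.

**3.5 EXAMPLE.** Fix $n\ge1$. Let $E\subset\mathbb R^{n+2}$ be the union of the three spheres centered at $0$ with radii $r_j=(4-j)^{-1/(n+1)}$, $j=1,2,3$. Let $\mathscr D$ consist of the affine functions. On the $j$th sphere, set

$$Af(x)=(-1)^j\,x\cdot\nabla f/|x|.$$

Let $\mu$ spread mass $p_j$ uniformly on that sphere.

The mean $\psi(r)$ of $\phi(F)$ over the sphere of radius $r$ is convex and nondecreasing, and

$$\mu(w)=-p_1\psi'(r_1)+p_2\psi'(r_2)-p_3\psi'(r_3).$$

This is nonpositive if $p_2\le p_3$. It equals $p_2-p_3$ for $F(x)=x$ and a radial $\phi$ with $\psi'(r_1)=0$ and $\psi'(r_2)=\psi'(r_3)=1$. Thus $\mu\in\Gamma^*$ exactly when $p_2\le p_3$, a condition that linear equations cannot express.

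Now suppose $F$ has at most $n$ components. Then $\phi(F)$ factors through an orthogonal projection onto an $n$-dimensional subspace. This projection sends the uniform law on a sphere in $\mathbb R^{n+2}$ to the uniform law on a ball. Hence

$$\psi'(r)=n\int_0^1\chi'(rs)s^n\,ds,$$

where the $n$-dimensional spherical mean $\chi$ is convex and nondecreasing.

Write $\chi'$ as a mixture of indicators $1_{(a,\infty)}$, $a\geq0$. This exhibits $\psi'(r)$ as a mixture of the functions $(1-a^{n+1}z)^+$, where $z=r^{-(n+1)}$. These are convex in $z$, and the three radii correspond to $z=3,2,1$. Therefore

$$2\psi'(r_2)\le\psi'(r_1)+\psi'(r_3).$$

The weights $(\frac14,\frac12,\frac14)$ thus satisfy every constraint involving at most $n$ functions, although $\mu\notin\Gamma^*$.

## 4. The equality constraints

We now determine when the smaller program (1.1) can be used. For $\lambda>0$, call $(\gamma,\nu)$ a *$\lambda$-pair* if $\gamma$ is a measure on $Z$ that integrates every $Af$, $\nu$ is a measure on $E$, and

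$$\gamma(\lambda f-Af)=\nu(f)\qquad\forall f\in\mathscr D.$$

The condition we need is the following.

**(K)** For every $\lambda>0$, every $\lambda$-pair $(\gamma,\nu)$ and every $f\in\mathscr D$,

$$\nu(f^+)\le\gamma\big((\lambda f-Af)^+\big).$$

This is a weak form of Kato's inequality $Af^+\ge1_{\{f>0\}}Af$, and it does not require $f^+\in\mathscr D$. In contrast to Example 3.5, a condition on one function at a time is now enough. The reason is that (K) is imposed on all pairs, so it can be applied repeatedly.

**4.1 LEMMA.** *Assume* (i), (ii) *and* (K). *For every $\lambda$-pair and every $w$ as in* (2.1),

$$\gamma(w)\le\lambda\gamma(\phi(F))-\nu(\phi(F)). \tag{4.1}$$

PROOF. Let $B\subset E$ be Borel. By (K),

$$\nu(1_Bf)\le\nu(f^+)\le\gamma\big((\lambda f-Af)^+\big).$$

Thus $\lambda f-Af\mapsto\nu(1_Bf)$ is a well-defined linear functional on a subspace of $L^1(\gamma)$, dominated by $h\mapsto\gamma(h^+)$. A Hahn–Banach extension is represented by a function $\rho$ with $0\le\rho\le1$. Both

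$$(\rho\gamma,\,1_B\nu)\qquad\text{and}\qquad((1-\rho)\gamma,\,1_{B^c}\nu)$$

are then $\lambda$-pairs, so (K) applies to them in turn. By induction, for every Borel partition $B_1,\dots,B_N$ of $E$, we can write $\gamma=\sum_i\gamma_i$ with each $(\gamma_i,1_{B_i}\nu)$ a $\lambda$-pair.

Given $g_1,\dots,g_N\in\mathscr D$, choose the partition so that $g_i=\max_jg_j$ on $B_i$. Then

$$\nu\big(\max_ig_i\big)=\sum_i\gamma_i(\lambda g_i-Ag_i)\le\gamma\big(\max_i(\lambda g_i-Ag_i)\big).$$

The function $\phi$ is an increasing limit of maxima of finitely many affine functions $\ell_i$. Take $g_i=\ell_i(F)$ and use $A1=0$. Monotone convergence gives

$$\nu(\phi(F))\le\lambda\gamma\big(\phi(F-\lambda^{-1}AF)\big).$$

For $\beta>\lambda$, apply this inequality to the $\beta$-pair $(\gamma,\nu+(\beta-\lambda)\gamma_E)$. After rearrangement it reads

$$\beta\gamma\big(\phi(F)-\phi(F-\beta^{-1}AF)\big)\le\lambda\gamma(\phi(F))-\nu(\phi(F)).$$

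Letting $\beta\to\infty$ gives (4.1) by dominated convergence. □

**4.2 THEOREM.** *Under* (i), (ii) *and* (K), *we have $\Gamma=\Gamma^*$. If* (iii) *and* (iv) *also hold, then* (1.1) *has value $\alpha$. When $\alpha<\infty$, it has a minimizer, and every minimizer is the marginal of an optimal stationary feedback solution.*

PROOF. If $\mu\in\Gamma$, then $(\mu,\mu_E)$ is a $1$-pair, and (4.1) gives $\mu(w)\le0$. The remaining assertions follow from Theorem 3.3. □

For the converse, we allow the system to fail at rate $\lambda>0$ and to be replaced, after an exponential delay, by a system whose state has law $\nu\in\mathscr P(E)$. Add an isolated point $\partial$ to $E$. For functions $f$ with $f|_E\in\mathscr D$, define the *replacement operator*

$$\begin{aligned}A^{\lambda,\nu}f(x,u)&=Af(x,u)+\lambda\big(f(\partial)-f(x)\big),\qquad x\in E,\\ A^{\lambda,\nu}f(\partial,u)&=\nu(f)-f(\partial).\end{aligned}$$

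We say that (1.1) is *exact* for an operator if its value equals the optimal average cost for every cost satisfying (iii).

**4.3 THEOREM.** *In addition to* (i) *and* (ii), *suppose that $E$ is compact, $\mathscr D$ is dense in $C(E)$, and every $Af$ is bounded and continuous. Then the following are equivalent.*

(a) *Program* (1.1) *is exact for every replacement operator $A^{\lambda,\nu}$.*

(b) *$A$ satisfies* (K).

*If $U$ is also compact, these are equivalent to:*

(c) *For all $f\in\mathscr D$ and $\lambda,\varepsilon>0$, there is an $h\in\mathscr D$ with*

$$h\ge f^+,\qquad \lambda h-Ah\le(\lambda f-Af)^++\varepsilon.$$

PROOF. Write $\tilde A=A^{\lambda,\nu}$, and let $\tilde\Gamma$ and $\tilde\Gamma^*$ be its constraint sets. Condition (iv) is automatic here.

We first show that exactness for $\tilde A$ is equivalent to $\tilde\Gamma=\tilde\Gamma^*$. Equality of the sets gives exactness by Theorem 3.3. Conversely, suppose that $\mu\in\tilde\Gamma$ has $\mu(w)>0$ for one of the functions $w$ defining $\tilde\Gamma^*$. By tightness there is a nonnegative $c_0$ satisfying (iii) with $\mu(c_0)<\mu(w)$. Take $c=\|w\|-w+c_0$. Then $\mu(c)<\|w\|$, whereas every member of $\tilde\Gamma^*$ has cost at least $\|w\|$. So (1.1) is not exact.

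*(b) implies (a).* Let $\mu\in\tilde\Gamma$. Let $\gamma$ be its restriction to $Z$, and put $p=\mu(\{\partial\}\times U)$. Testing with functions that vanish at $\partial$ shows that $(\gamma,p\nu)$ is a $\lambda$-pair. In particular, $p=\lambda\gamma(1)$. Lemma 4.1 and convexity give

$$\begin{aligned}\gamma(\nabla\phi(F)\cdot AF)&\le\lambda\gamma(\phi(F))-p\nu(\phi(F)),\\ \lambda\gamma\big(\nabla\phi(F)\cdot(F(\partial)-F)\big)&\le p\phi(F(\partial))-\lambda\gamma(\phi(F)),\\ p\nabla\phi(F(\partial))\cdot(\nu(F)-F(\partial))&\le p\nu(\phi(F))-p\phi(F(\partial)).\end{aligned}$$

The sum of these three inequalities is $\mu(\nabla\phi(F)\cdot\tilde AF)\le0$. Thus $\mu\in\tilde\Gamma^*$.

*(a) implies (b).* Let $(\gamma,\nu)$ be a nonzero $\lambda$-pair, scaled so that $\nu(1)=1$. For any $u_0\in U$, the measure $\gamma+\delta_{(\partial,u_0)}$ annihilates the range of $\tilde A$. Its normalization therefore belongs to $\tilde\Gamma^*$ and satisfies (3.1).

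Fix $f\in\mathscr D$ and $\delta>0$. By density, choose $\ell\in\mathscr D$ with

$$f^+-2\delta\le\ell\le f^+-\delta.$$

Let $g_1,g_2,g_3$ equal $f,0,\ell$ on $E$ and $0,0,\delta$ at $\partial$. For sufficiently small $\varepsilon>0$, the difference

$$\max_i(g_i-\varepsilon\tilde Ag_i)-\max_ig_i$$

is at most $\varepsilon(\lambda f-Af)^+$ on $Z$. At $\partial$ it equals $\varepsilon(\delta-\nu(\ell))$. By (3.1),

$$\nu(\ell)\le\gamma\big((\lambda f-Af)^+\big)+\delta.$$

Letting $\delta\downarrow0$ proves (K).

*(c) implies (b).* For a $\lambda$-pair,

$$\nu(f^+)\le\nu(h)=\gamma(\lambda h-Ah)\le\gamma\big((\lambda f-Af)^+\big)+\varepsilon\gamma(1).$$

*(b) implies (c) when $U$ is compact.* Suppose (c) fails for some $f,\lambda,\varepsilon$. In $C(E)\times C(Z)$, the subspace $\{(-h,\lambda h-Ah):h\in\mathscr D\}$ then misses the open convex set

$$O=\{(g,k):g<-f^+,\ k<(\lambda f-Af)^++\varepsilon\}.$$

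Hence some continuous linear functional vanishes on the subspace and is negative on $O$. Decreasing either coordinate preserves $O$, so the functional is represented by nonnegative measures $\nu$ and $\gamma$. These form a nonzero $\lambda$-pair, and so $\gamma(1)>0$. Taking the supremum of the functional over $O$ gives

$$\gamma\big((\lambda f-Af)^+\big)+\varepsilon\gamma(1)\le\nu(f^+),$$

which contradicts (K). □

Stockbridge's hypotheses pass from $A$ to its replacement operators. In the setting of Theorem 4.3, any hypothesis that does the same and guarantees exactness must imply (K).

## 5. Operators satisfying Kato's inequality

Condition (K) can be checked by approximating convex polynomials of a single test function.

**5.1 PROPOSITION.** *Assume* (i) *and* (ii). *Suppose that, for each $f\in\mathscr D$ and each polynomial $p$ that is convex on $[-\|f\|,\|f\|]$, there are $h_n\in\mathscr D$ and a constant $K$ such that*

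$$\|h_n-p(f)\|\to0,\qquad Ah_n\ge-K(1+|Af|),\qquad\liminf_nAh_n\ge p'(f)Af.$$

*Then* (K) *holds.*

PROOF. For a $\lambda$-pair, Fatou's lemma gives

$$\nu(p(f))\le\gamma\big(\lambda p(f)-p'(f)Af\big).$$

Take $p$ to be a Bernstein polynomial of $y^+$ on $[-\|f\|,\|f\|]$. Then $0\le p'\le1$ on this interval, and convexity gives $p(y)-yp'(y)\le p(0)$. Consequently,

$$\lambda p(f)-p'(f)Af\le\lambda p(0)+(\lambda f-Af)^+.$$

Letting the degree tend to infinity proves (K). □

The classical case follows, with no continuity assumption on the coefficients.

**5.2 COROLLARY.** *Assume* (i) *and* (ii). *Suppose that $\mathscr D$ is an algebra and that $Af(x,u)\le0$ whenever $f$ attains its supremum at $x$. Then* (K) *holds.*

PROOF. The function $p(f)-p'(f(x))f$ has a minimum at $x$. Hence $Ap(f)\ge p'(f)Af$, and we may take $h_n=p(f)$. □

We turn to a class whose domain need not be an algebra. Let $E$ be compact. Let $T_1,\dots,T_k$ be commuting conservative Feller semigroups on $C(E)$, with generators $L_1,\dots,L_k$. Put $\mathscr D=\bigcap_i\mathscr D(L_i)$, and write $T(t)=T_1(t_1)\cdots T_k(t_k)$ for $t\in[0,\infty)^k$. Consider

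$$\begin{aligned}Af(x,u)={}&\sum_ia_i(x,u)L_if(x)+\int\big(T(t)f(x)-f(x)\big)\,\pi(x,u,dt)\\&+\int\big(f(y)-f(x)\big)\,q(x,u,dy).\end{aligned} \tag{5.1}$$

The functions $a_i$ are nonnegative, bounded and Borel. The kernels $\pi$ and $q$ are nonnegative, and $\pi$ may have infinite mass. We require $\int(|t|\wedge1)\,\pi(x,u,dt)$ and $q(x,u,E)$ to be bounded. The three terms describe controlled speeds, controlled subordination and controlled jumps.

**5.3 COROLLARY.** *The operator* (5.1) *satisfies* (i), (ii) *and* (K).

PROOF. Set

$$M_s^i=\frac1s\int_0^sT_i(r)\,dr,\qquad M_s=\prod_iM_s^i.$$

The positive contraction $M_s$ maps $C(E)$ into $\mathscr D$, and $M_s\to I$ strongly as $s\downarrow0$. Thus $\mathscr D$ is dense and (i) holds. For $f\in\mathscr D$ there is a constant $K$ with

$$\|T(t)f-f\|\le K(|t|\wedge1). \tag{5.2}$$

Hence $Af$ is well defined and bounded, and (ii) holds.

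Let $p$ be as in Proposition 5.1, and put $h_s=M_sp(f)$. Jensen's inequality and convexity give

$$T(t)p(f)-p(f)\ge p'(f)\big(T(t)f-f\big).$$

Since the semigroups commute,

$$\begin{aligned}L_ih_s&\ge\Big(\prod_{j\ne i}M_s^j\Big)\Big[p'(f)\,\frac{T_i(s)f-f}{s}\Big],\\ T(t)h_s-h_s&\ge M_s\big[p'(f)(T(t)f-f)\big].\end{aligned}$$

As $s\downarrow0$, the right sides converge uniformly on $E$ to $p'(f)L_if$ and $p'(f)(T(t)f-f)$, respectively. By (5.2), dominated convergence applies to the integral of the second bound against $\pi$.

The jump term in $Ah_s$ converges to

$$\int\big(p(f(y))-p(f(x))\big)\,q(x,u,dy)\ \ge\ p'(f(x))\int\big(f(y)-f(x)\big)\,q(x,u,dy).$$

Thus $Ah_s$ is bounded below uniformly in $s$, and $\liminf_{s\downarrow0}Ah_s\ge p'(f)Af$. Proposition 5.1 applies. □

**5.4 EXAMPLE.** Let $E$ be a product of $k$ Sierpiński gaskets, and let $L_i$ generate Brownian motion in the $i$th coordinate. Take $U$ compact and

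$$Af(x,u)=\sum_ia_i(x,u)L_if(x),$$

where the $a_i\ge0$ are continuous and may vanish.

A nonconstant function in the domain of the gasket Laplacian never has its square in that domain [Ben-Bassat, Strichartz and Teplyaev (1999)]. Applying this in each coordinate shows that $f,f^2\in\mathscr D$ only when $f$ is constant. The earlier existence theorems, which need a separating algebra in $\mathscr D$, therefore do not apply. By Corollary 5.3 and Theorem 4.2, program (1.1) nevertheless gives the optimal average cost for every nonnegative lower semicontinuous $c$. When this cost is finite, a stationary feedback solution attains it.

## APPENDIX

The following standard results were used above.

**A.1 THEOREM (Hahn–Banach).** *A linear functional on a subspace that is dominated by a sublinear functional has a linear extension with the same bound. If a nonempty open convex subset of a normed space misses a subspace, some continuous linear functional vanishes on the subspace and is negative on the convex set.*

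**A.2 THEOREM.** *A countable separating family of bounded Borel functions on a Polish space generates its Borel $\sigma$-field. Polynomials in these functions are dense in $L^1(m)$ for every finite Borel measure $m$.*

**A.3 THEOREM.** *A martingale, viewed as a map from $[0,\infty)$ into $L^1$, has one-sided limits and is continuous outside a countable set.*

**A.4 THEOREM.** *The Bernstein polynomials of a continuous function on a compact interval converge to it uniformly. They preserve convexity, monotonicity and Lipschitz bounds.*
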